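\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Clk}{\mathcal{K}}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Inv}{Inv}

\title{A Path Criterion for Uniformly Finite Bisimulations\\ of O-Minimal Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact model checking of a hybrid system, such as a defibrillator in closed loop with a heart, usually goes through a finite bisimulation.
For systems definable in an o-minimal structure there are two standard ways to get one: resets that erase the state, and the STORMED conditions, which bound the number of jumps.
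Both are only sufficient.
We give a necessary and sufficient condition for bisimulations that are \emph{uniformly} finite, meaning that for every definable specification their size is bounded independently of the specification's real constants.
It applies to definable automata whose trajectories neither branch nor merge and in which any two reset sets of an edge are equal or disjoint.
This includes arbitrary definable reset functions and strong resets.
Such an automaton is uniformly finite if and only if its executions without shortcuts have bounded length.
In that case there are fixed coordinates in which every definable specification is respected by a bisimulation that is a cylindrical cell decomposition.
For semialgebraic automata of this kind, the property is semi-decidable but undecidable, and a fixed automaton that has it can be model checked against CTL in polynomial time.
Among those with reset functions, we determine the largest class of uniformly finite automata that contains a clock and is closed under parallel composition.
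\end{abstract}

\section{Introduction}
\label{sec:intro}

An implantable cardioverter defibrillator decides from the heart's electrical signals whether to deliver a shock.
Abbas, Jang, Jiang and Mangharam \cite{AJJM} proposed to verify these decisions by modeling heart and device as one hybrid system and reducing it to a finite bisimulation.
To obtain the bisimulation they bound the duration of all executions, fit every component to the STORMED conditions, and add a separation hypothesis under which components can be composed.
This leaves open which hypotheses the problem needs and which only the proof needs.
A device also has programmable thresholds, so one wants a guarantee that holds for all their values at once.
We therefore ask which hybrid systems have, for every definable specification, a finite bisimulation whose size is bounded independently of the constants in the specification.
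We call such systems \emph{uniformly finite}.

Earlier work gives sufficient conditions for finite bisimulations; see \cite{AHLP} for background.
Lafferriere, Pappas and Sastry \cite{LPS} treat o-minimal systems with \emph{strong resets}, which forget the continuous state.
Brihaye and Michaux \cite{BM} extend this by encoding trajectories as words, and Gentilini \cite{Gent} needs only one strong reset per cycle.
Vladimerou, Prabhakar, Viswanathan and Dullerud \cite{VPVD} let resets keep the state, and introduce the STORMED conditions to bound the number of jumps.
Parallel composition preserves neither strong resets nor the STORMED conditions, and is studied in \cite{CCPM} and \cite{AJJM} respectively.
To our knowledge, no converse to these results was known.

The closest criterion comes from modal logic.
Shapirovsky and Shehtman \cite{SS16} showed that if \emph{all} finite partitions of a transition system, definable or not, refine to bisimulations of uniformly bounded size, then every long path repeats a state or can be shortened.
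Shapirovsky and Sliusarev \cite{SS24} showed that this \emph{reducible path property} is not sufficient.
Our criterion is a labeled version of it.
Its necessity does not follow from \cite{SS16}: arbitrary predicates can trace out any given path, while the members of one definable family cannot.

Our first contribution is the characterization, Theorem~\ref{thm:main}.
It concerns definable automata whose trajectories neither branch nor merge and whose reset sets on each edge are equal or disjoint.
We call these \emph{admissible}.
An execution has a \emph{shortcut} if two of its steps have the same label and the earlier one could have gone directly to the target of the later one.
We prove that an admissible automaton is uniformly finite if and only if its executions without shortcuts have bounded length.
Strong resets and the STORMED conditions are two ways of enforcing this bound.

Our second contribution is a normal form, also part of Theorem~\ref{thm:main}.
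Every uniformly finite admissible automaton has coordinates in which bisimulations can be built by cylindrical cell decomposition.
For a fixed semialgebraic automaton this gives a polynomial-time model checker (Theorem~\ref{thm:algo}).
So in that setting either some family of specifications of fixed shape has unbounded quotients, or all quotients have polynomial size.
The normal form resembles Ramakrishnan's embedding of definable linear orders into lexicographic ones \cite{Ram}.
Its construction borrows the recursion behind cycle rank \cite{Egg}, which deletes a vertex and passes to strongly connected components, and the splitting by height used in \cite{SS16}.

Our third contribution concerns composition.
Among admissible automata with reset functions, we identify the largest class of uniformly finite automata that contains a clock and is closed under parallel composition (Theorem~\ref{thm:comp}).
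It contains the STORMED ones, and no separation between components is required.

The characterization is about all definable specifications.
A system that fails it may still have finite bisimulations for special predicates, as timed automata do for clock regions.
Section~\ref{sec:examples} shows that neither uniformity nor the hypothesis on resets can be dropped from the statement.

\textbf{Organization}.
Section~\ref{sec:prelim} gives the definitions and the main theorem.
Sections~\ref{sec:cells}, \ref{sec:short} and~\ref{sec:long} prove its three implications.
Section~\ref{sec:comp} treats composition and Section~\ref{sec:algo} treats algorithms.
Three routine lemmas are proved in the Appendix.

\section{Hybrid systems and bisimulations}
\label{sec:prelim}

Fix an o-minimal expansion of the real field, for example $(\R,<,+,\cdot)$ or $(\R,<,+,\cdot,\exp)$.
\emph{Definable} means first-order definable in this structure, with parameters.
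Finite sets of modes and labels are coded by integers.

\subsection{Hybrid automata and carrier systems}

\begin{defn}
\label{def:ha}
A \emph{hybrid automaton} $\Hy$ has a state space $X\subset\R^n$, finitely many modes and finitely many edges between modes.
A mode $\ell$ has an invariant $\Inv(\ell)\subset X$ and a flow $\theta_\ell:[0,\infty)\times\R^n\to\R^n$ with $\theta_\ell(0;x)=x$ and $\theta_\ell(t+t';x)=\theta_\ell(t';\theta_\ell(t;x))$.
An edge $e$ has a guard $G_e\subset X$ and assigns a reset set $R_e(x)\subset X$ to each $x\in G_e$.
The automaton is \emph{admissible} if all these data are definable and
\begin{itemize}
\item[(H1)] every map $\theta_\ell(t;\cdot)$ is injective;
\item[(H2)] for every edge $e$, any two sets $R_e(x)$ and $R_e(x')$ are equal or disjoint.
\end{itemize}
\end{defn}

Condition (H1) holds for flows of locally Lipschitz vector fields.
Condition (H2) holds for reset functions, for strong resets, and for resets that compute some variables and choose the others from a fixed set.

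The transition system $T_\Hy$ has states $(\ell,x)$.
An edge $e$ from $\ell$ to $\ell'$ gives the \emph{jumps} $(\ell,x)\trans{e}(\ell',y)$ with $x\in G_e$ and $y\in R_e(x)$.
There is a \emph{flow} $(\ell,x)\trans{\tau}(\ell,\theta_\ell(t;x))$ whenever $\theta_\ell([0,t];x)\subset \Inv(\ell)$.
We use only the following description of $T_\Hy$.

\begin{defn}
A \emph{carrier system} $T$ has a definable set $Q$ of states and finitely many labels, one of which is $\tau$.
Each label $a\ne\tau$ has definable partial maps $f_a,g_a$ on $Q$, and
\[
x\trans{a}y \iff f_a(x)=g_a(y).
\]
For $\tau$ there is a definable injective partial map $(b,u)$ on $Q$, with $u$ scalar, and
\[
x\trans{\tau}y\iff b(x)=b(y)\text{ and }u(x)\le u(y).
\]
We set $f_\tau=g_\tau=b$ and call the fibers of $b$ \emph{lines}.
The \emph{carrier} of a step $x\trans{a}y$ is the value $f_a(x)$, tagged with $a$.
A flow $x\trans{\tau}x$ is \emph{trivial}.
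\end{defn}

\begin{lemma}
\label{lem:carrier}
If $\Hy$ is admissible, then $T_\Hy$ is a carrier system.
This remains true under the urgent semantics, in which a flow must stop on reaching a guard.
\end{lemma}

The proof is in the Appendix.
A \emph{subsystem} of $T$ is obtained by restricting to a definable set of states and deleting finitely many carriers, that is, all steps with those carriers.
It is again a carrier system.

A \emph{bisimulation} is an equivalence relation $\sim$ on $Q$ such that $x\sim x'$ and $x\trans{a}y$ imply $x'\trans{a}y'$ for some $y'\sim y$.
It is \emph{finite} if it has finitely many classes, and it \emph{respects} a set that is a union of classes.
For a relation $\rho$ on $Q$, $\Pre_\rho(P)$ is the set of states with a $\rho$-successor in $P$.

\begin{defn}
$T$ is \emph{uniformly finite} if for all $k,s$ and all definable $P_1,\dots,P_s\subset Q\times\R^k$ there is $N$ such that, for every $p\in\R^k$, some bisimulation with at most $N$ classes respects the sets $\{x:(x,p)\in P_i\}$.
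\end{defn}

There are only finitely many labeled quotients with $N$ states.
So it is equivalent to ask that, after any number of constant parameters are added to the state, every finite definable partition be respected by a finite bisimulation.

\subsection{The criterion}

\begin{defn}
A \emph{shortcut} in a path $x_0\trans{a_0}x_1\trans{a_1}\cdots$ is a pair $i<j$ with $a_i=a_j$ and $x_i\trans{a_i}x_{j+1}$.
A path without shortcuts is \emph{reduced}.
Paths may start at any state.
\end{defn}

Two jumps form a shortcut exactly when they have the same carrier.
Two flows form one exactly when they lie on the same line and the later flow does not end before the earlier one begins.
In particular, a reduced path never has two consecutive flows.

\begin{defn}
\label{def:form}
A \emph{lexicographic form} for $T$ consists of a definable injection $\phi:Q\to\R^m$, a definable coloring $c$ of $Q$ by finitely many colors, and a set $I$ of indices $i$ for which $\phi_i$ takes values in a fixed finite set $\{0,\dots,k\}$, with the following property.
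For $x\neq y$, let $i$ be the first index with $\phi_i(x)\ne\phi_i(y)$.
Say that $(x,y)$ \emph{descends at $i$} if $i\in I$ and $\phi_i(y)<\phi_i(x)$.
For pairs that do not descend, whether $x\trans{a}y$ holds depends only on $a$, $i$, $c(x)$, $c(y)$ and the sign of $\phi_i(y)-\phi_i(x)$.
\end{defn}

Nothing is required of steps that descend.

\begin{thm}
\label{thm:main}
For a carrier system $T$, and in particular for the transition system of an admissible hybrid automaton, the following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is uniformly finite.
\item[(b)] The reduced paths of $T$ have bounded length.
\item[(c)] $T$ has a lexicographic form.
\end{enumerate}
\end{thm}

\subsection{Examples}
\label{sec:examples}

\textbf{Known classes}.
A reduced path uses an edge with a strong reset at most once.
So (b) holds if every cycle of modes contains such an edge.
In a STORMED system the number of state-changing jumps in an execution is bounded \cite{VPVD} (with separability as amended in \cite{AJJM}).
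Between two of these a reduced path flows at most once, so (b) holds again.

\textbf{Two pacemaker cells}.
On $X=[0,1]^2$ let $\dot v_i=1/p_i$ with $p_i>0$, and reset $v_i$ to $0$ when $v_i=1$.
No reset is strong and executions jump forever.
If $p_1/p_2$ is rational, each path has boundedly many jump targets, so (b) holds.
If it is irrational, there are infinite paths that never repeat a carrier, so (b) fails.

\textbf{Uniformity is needed}.
Take $X=[0,1]$, the constant flow, and the reset $x\mapsto x/2$.
Reduced paths are unbounded.
Yet each single definable partition has a finite bisimulation: cut $[0,1]$ at the finitely many points $2^jq\le1$, where $j\ge0$ and $q$ is a boundary point of the partition.

\textbf{Condition (H2) is needed}.
Take $X=(-\infty,0]$, the constant flow, and $R(x)=[x+1,0]$ for $x\le-1$.
Any two jumps of a path form a shortcut.
But the set of states that can jump $j$ times is $(-\infty,-j]$, so no bisimulation is finite.

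\subsection{O-minimality and generic points}
\label{sec:tools}

We use cell decomposition, the monotonicity theorem, the uniform bound on finite sets in a definable family, and definable choice, where the point chosen from a set depends only on that set \cite{vdD}.

The proofs take place in a sufficiently saturated and homogeneous elementary extension $\M$ of our structure.
The letters $A,B$ denote small definably closed subsets of $\M$ that contain $\R$.
For a tuple $v$, $Av$ is the definable closure of $A$ and $v$, and $v\in A$ means that all its coordinates lie in $A$.
We write $x\equiv_Ay$ if $x$ and $y$ have the same type over $A$, or equivalently are \emph{conjugate} by an automorphism fixing $A$.
The rank $\rk(x/A)$ is the least dimension of an $A$-definable set containing $x$.
Tuples $x,y$ are \emph{independent} over $A$ if $\rk(x/Ay)=\rk(x/A)$.
An element is \emph{infinitesimal over $A$} if its absolute value is below every positive element of $A$.
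The following facts are standard; see \cite{vdD,Pil}.

\begin{itemize}
\item[\textbf{(G)}]
A tuple $x$ of rank $r$ over $A$ lies in a \emph{chart}: an $A$-definable set identified, by an $A$-definable bijection, with an open subset of $\M^r$.
There $x$ is \emph{generic}, so every $A$-definable property of $x$ holds on an $A$-definable open neighborhood.
An $A$-definable map $f$ defined at $x$ is $C^1$ near $x$, and $Df(x)$ has rank $\rk(f(x)/A)$.
\item[\textbf{(I)}]
Rank is additive, and independence is symmetric and transitive.
Every tuple has a conjugate over $A$ that is independent of a given tuple.
If $x,y$ are independent over $A$, then $Ax\cap Ay=A$.
\item[\textbf{(C)}]
Call an intersection of $A$-definable conditions \emph{type-definable}.
An example is $\rk(x/A)\ge r$.
By compactness, a type-definable set covered by $A$-definable sets is covered by finitely many of them.
This also applies to sets of infinite paths.
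\end{itemize}

A given bound in (b) is a first-order statement.
So is the statement that given formulas define a lexicographic form for some parameters.
Hence (b) and (c) each hold over $\R$ if and only if they hold over $\M$.
For (a) we have the following, proved in the Appendix.

\begin{lemma}
\label{lem:transfer}
$T$ is uniformly finite if and only if, over $\M$, every finite family of definable sets is respected by a finite bisimulation.
\end{lemma}

\section{Cell decompositions as bisimulations}
\label{sec:cells}

A \emph{cylindrical partition} of $Y\subset\M^m$ is a finite partition into cells such that, for each $i$, the projections of any two cells to the first $i$ coordinates are equal or disjoint.
With Lemma~\ref{lem:transfer}, the next result gives (c)$\Rightarrow$(a).

\begin{prop}
\label{prop:cells}
Let $T$ have a lexicographic form, and identify $Q$ with $\phi(Q)$.
Then every finite family of definable sets is respected by a cylindrical partition of $Q$ that is a bisimulation.
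\end{prop}

\begin{proof}
Let $\Pre_{a,i}(C)$ be the set of states $x$ with a step $x\trans{a}y\in C$ that descends at $i$.
We show by downward induction on $j$ that every definable $Y\subset Q$ has a cylindrical partition which respects any given finite family, and also respects $Y\cap\Pre_{a,i}(C)$ for all its cells $C$, all labels $a$ and all $i\in I$ with $i\ge j$.

For $j=m+1$ this is cell decomposition, and for $j\notin I$ there is nothing new to prove.
Let $j\in I$ and $Y_l=Y\cap\{x_j=l\}$.
For $l=0,\dots,k$ in turn, apply the statement for $j+1$ to $Y_l$, adding to the given family the sets $\Pre_{a,j}(C)$ for all cells $C$ already built in $Y_0,\dots,Y_{l-1}$.
Then take a cell decomposition of $\M^{j-1}$ that respects the projections of all these cells, and intersect each cell with the cylinders over its members.
The result is cylindrical.
A step that descends at $i\ge j$ keeps the first $j-1$ coordinates, so $\Pre_{a,i}$ commutes with intersection by these cylinders.
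For $i>j$ the step also keeps coordinate $j$.
This proves the statement for $j$.

Take $j=1$ and $Y=Q$, and include the color classes and the sets $\{x:x\trans{a}x\}$ in the family.
Let $x,x'$ lie in one cell $C_0$, and let $x\trans{a}y$ with $y$ in a cell $C$.
If $y=x$, or if the step descends, then $x'$ has an $a$-step into $C$ by construction.

Otherwise let $i$ be the first index with $x_i\ne y_i$.
The cells $C_0$ and $C$ have the same projection $D$ to the first $i-1$ coordinates.
If their projections to $i$ coordinates are equal, this projection has open intervals as fibers over $D$.
If they are disjoint, one lies above the other over all of $D$, since $D$ is definably connected.
In both cases there is $y'\in C$ that agrees with $x'$ before index $i$ and for which $y'_i-x'_i$ has the sign of $y_i-x_i$.
Then $x'\trans{a}y'$ by Definition~\ref{def:form}.
\end{proof}

Lexicographic forms will be assembled from three operations.

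\begin{lemma}
\label{lem:ops}
A carrier system over $\M$ has a lexicographic form in each of these cases.
\begin{enumerate}
\item[(1)] Some definable map $Q\to\{0,\dots,k\}$ never increases along a step, and the subsystem on each fiber has a form.
\item[(2)] Some definable map $Q\to\M^k$ is constant along every step, and the subsystem on each fiber has a form.
\item[(3)] The system has a form after finitely many carriers are deleted.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\section{Systems with short reduced paths}
\label{sec:short}

This section proves (b)$\Rightarrow$(c).
Throughout, $T$ is a carrier system over $\M$ whose reduced paths have at most $K$ steps, and $A$ contains its parameters.
Subsystems of $T$ have the same bound.

Taking a shortcut shortens a path and keeps its ends.
So reachability, written $x\le y$, is witnessed within $K$ steps and is definable.
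A \emph{component} is a class of mutual reachability, and $\kappa(x)$ is a definably chosen representative of the component of $x$.
A step is \emph{transient} if it changes $\kappa$.

\subsection{Breaking the large components}

\begin{lemma}
\label{lem:recur}
\begin{enumerate}
\item[(1)] Every infinite path uses some carrier infinitely often.
\item[(2)] Let $\pi_0,\pi_1,\dots$ be nonempty finite paths such that the end of $\pi_k$ is conjugate over $A$ to the start of $\pi_{k+1}$.
Then there are an infinite path $\pi'_0\pi'_1\cdots$ with $\pi'_k\equiv_A\pi_k$, and a carrier $v$ that it uses infinitely often, such that $v\in Az_k$ for all large $k$.
Here $z_k$ is the start of $\pi'_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose not.
Then each step forms a shortcut with only finitely many later steps.
Take the longest shortcut from the first step, if it has one, then do the same from the next remaining step, and so on.
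The result is an infinite reduced path.

(2) Given $\pi'_0,\dots,\pi'_{k-1}$, ending at $z_k$, choose a conjugate of $\pi_k$ that starts at $z_k$ and is independent of the earlier pieces over $Az_k$.
By (I), everything after $z_k$ is then independent of everything before it, over $Az_k$.
So a carrier used on both sides of $z_k$ lies in $Az_k$.
Now apply (1).
\end{proof}

\begin{lemma}
\label{lem:small}
If $n=\dim Q\ge1$, then after finitely many carriers are deleted, every component has dimension less than $n$.
\end{lemma}

\begin{proof}
Suppose not.
Then each finite set of carriers is avoided by some closed path of at most $2K$ steps through two states $x,y$ with $\rk(x,y/A)=2n$.
By compactness there is such a path with no carrier in $A$.
Apply Lemma~\ref{lem:recur}(2) to its parts from $x$ to $y$ and from $y$ to $x$, taken alternately.
Consecutive states $z_k,z_{k+1}$ are independent over $A$, so $v\in Az_k\cap Az_{k+1}=A$.
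This is a contradiction.
\end{proof}

\subsection{Arcs}

A flow can cross a continuum of components, so components can form infinite chains.
We now describe these chains.

Give each line the coordinate $u$.
The fibers of $\kappa$ are convex in each line.
By the monotonicity theorem, a line is a finite union of points and of open intervals on which $\kappa$ is constant or injective.
It follows that only finitely many components meet a given line in more than one state.

Call a state \emph{moving} if $\kappa$ is injective on an open interval of its line around it.
A moving state is the only state of its component on its line.
Two moving states are \emph{parallel} if one is sent to the other by a homeomorphism between such intervals that preserves $\kappa$.
The homeomorphism is determined by $\kappa$, and it is increasing because reachability orders the components.
Parallelism is a definable equivalence relation.

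\begin{lemma}
\label{lem:parallel}
The classes of parallel states are finite, of bounded size.
\end{lemma}

\begin{proof}
It suffices to prove finiteness.
Suppose $x^0,x^1,\dots$ are distinct and parallel, so that they lie on distinct lines.
By saturation, the homeomorphisms taking $x^0$ to the $x^k$ are defined on a common interval.
Choose an increasing sequence $z_0,z_1,\dots$ in it.
For each $k$, flow along the line of $x^k$ from the image of $z_k$ to the image of $z_{k+1}$.
Join consecutive flows by a finite path inside the component of $z_{k+1}$, without trivial flows.

A line occurs in only finitely many of the joining paths.
A jump carrier occurs in at most one, since jumps $x\to y$ and $x'\to y'$ with one carrier give jumps $x\to y'$ and $x'\to y$.
So no carrier is used infinitely often, contrary to Lemma~\ref{lem:recur}(1).
\end{proof}

A \emph{segment} is a maximal open interval of moving states, in one line, on which the size of the parallel class is constant.
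Each line has finitely many segments, and they contain all but finitely many of its moving states.
The \emph{arc} of a segment is its image under $\kappa$.

\begin{lemma}
\label{lem:arcs}
Two arcs are equal or have finite intersection.
The number of segments with a given arc is bounded.
\end{lemma}

\begin{proof}
Let $z$ lie in a segment $J$ and have parallel class $\{z^1,\dots,z^k\}$.
The class size is locally constant at each $z^i$, so each $z^i$ lies in a segment.
A state near $z$ has a parallel state near each $z^i$, and no others, since its class also has size $k$.
So the set of segments that meet the class of $z$ is locally constant in $z$, and hence constant on $J$.

Suppose the arcs of $J$ and $J'$ have infinite intersection.
By the monotonicity theorem, $(\kappa|_{J'})^{-1}\circ\kappa|_J$ is a homeomorphism on some interval, so $J$ and $J'$ contain parallel states.
Then every state of either segment is parallel to a state of the other.
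This gives the first claim, and with Lemma~\ref{lem:parallel} it gives the second.
\end{proof}

A \emph{drift} is a nontrivial flow within one segment.
A path is \emph{straight} if all its transient steps are drifts with one and the same arc.
Write $x\prec y$ if some path from $x$ to $y$ is not straight.
This relation is transitive and excludes $y\le x$.
It is definable, because at most two steps are needed to show that a path is not straight.

\begin{lemma}
\label{lem:turns}
Chains $x_0\prec x_1\prec\cdots\prec x_k$ have bounded length.
\end{lemma}

\begin{proof}
Otherwise compactness gives a chain longer than the number of types over $A$, and so a pair $x\prec x'$ with $x\equiv_Ax'$.
Among all such triples $(A,x,x')$ choose one with $\rk(x/A)$ least.
Let $\alpha$ be an automorphism over $A$ with $\alpha x=x'$.
Let $\pi$ be a path from $x$ to $x'$ that is not straight and has no trivial flows.

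\textbf{Steps with carrier in $A$}.
Let $y\to y'$ be such a step of $\pi$.
We have $x'\le\alpha y$ and $\alpha^{-1}y'\le x$, so $\alpha y\le\alpha^{-1}y'$ is impossible.
If the step were a jump, or a flow with an element of $A$ in $[u(y),u(y')]$, then $\alpha y\to\alpha^{-1}y'$ would be a step.
So the step is a flow with $y\equiv_Ay'$ and $y\notin A$.
It therefore lies in an $A$-definable segment, or in an $A$-definable interval on which $\kappa$ is constant.
The second case would put $\alpha y$ and $\alpha^{-1}y'$ in one component.
Hence the step is a drift with an $A$-definable arc, and $\kappa(y)\notin A$.

Let $\beta_1,\dots,\beta_r$ be the arcs of these steps.
Delete the steps from $\pi$, and join the remaining pieces after replacing them by conjugates over $A$.
We obtain a path $\pi^\circ$ from $x$ to a conjugate of $x$, with no carrier in $A$.
For each $j$ it contains a state whose $\kappa$-value lies in $\beta_j$ and not in $A$.

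\textbf{Case 1: $\pi^\circ$ has no transient step}.
Then $\kappa$ is constant on $\pi^\circ$, so any two of the $\beta_j$ share a point outside $A$.
Their intersection is $A$-definable, hence infinite, and they are equal by Lemma~\ref{lem:arcs}.
So $\pi$ is straight, a contradiction.

\textbf{Case 2: $\pi^\circ$ has a transient step}.
Apply Lemma~\ref{lem:recur}(2) to copies of $\pi^\circ$.
The carrier $v$ occurs at the same position in infinitely many copies, and the starts $z_k$ of these copies are conjugate over $Av$.
For large $k$ we have $v\in Az_k$ and $v\notin A$, so $\rk(z_k/Av)<\rk(x/A)$.
By minimality, no two of these $z_k$ are related by $\prec$.
Hence a tail of the infinite path is straight, with some arc $\beta$.

If $r=0$, this tail contains a conjugate of $\pi$, so $\pi$ is straight.
Let $r\ge1$.
All $\kappa$-values on the tail lie in $\beta$.
Every copy of $\pi^\circ$ has a transient step and a $\kappa$-value in $\beta_j$, so $\beta\cap\beta_j$ is infinite.
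Thus $\beta_j=\beta$ for all $j$, and $\beta$ is $A$-definable.
The other transient steps of $\pi$ are conjugate over $A$ to steps of the tail, so they too are drifts with arc $\beta$.
Again $\pi$ is straight, a contradiction.
\end{proof}

\subsection{Building the form}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(c)]
We use induction on $n=\dim Q$, for all carrier systems over $\M$.
If $Q$ is finite, give each state its own color.
Let $n\ge1$.
By Lemmas~\ref{lem:small} and~\ref{lem:ops}(3) we may assume that all components have dimension less than $n$.
Then any subsystem that contains no transient step of $T$ has a form, by induction and Lemma~\ref{lem:ops}(2) applied to $\kappa$.

The length of the longest $\prec$-chain starting at a state is definable and bounded, by Lemma~\ref{lem:turns}.
It never increases along a step.
By Lemma~\ref{lem:ops}(1) it suffices to treat one fiber $Y$ of this function.
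The set $Y$ is a union of components, and every path within $Y$ is straight.

Consider only steps within $Y$.
Give level $2$ to the components that no transient step enters.
Among the others, give level $1$ to those that some transient step leaves, and level $0$ to the rest.
Levels never increase along a step, and there is no transient step within level $2$ or within level $0$.
By Lemma~\ref{lem:ops}(1), only level $1$ remains.

A transient step entering a component of level $1$ and one leaving it lie on a common straight path.
So all these steps are drifts with the same arc.
A definable code for this arc is therefore constant along steps within level $1$, and by Lemma~\ref{lem:ops}(2) we may fix the arc.
The transient steps now lie on finitely many lines, by Lemma~\ref{lem:arcs}.
Deleting these lines leaves no transient step, and Lemma~\ref{lem:ops}(3) finishes the proof.
\end{proof}

\section{Systems with long reduced paths}
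\label{sec:long}

This section proves (a)$\Rightarrow$(b).
Assume that $T$ is uniformly finite.
We work over $\M$, and ranks and charts are taken over $A=\R$.

Intuitively, we want predicates that force the system along a long path, so that refinement has to distinguish all of its states.
Finitely many definable sets need not be able to follow a given infinite path.
We therefore place the path in smooth families of paths, and move it to a position in which they can.

\subsection{Available relations}

A relation on $Q$ is \emph{available} if it is built by finitely many compositions and unions from the relations $\trans{a}$ and the identity relations of definable sets.

\begin{lemma}
\label{lem:avail}
\begin{enumerate}
\item[(1)] Given finitely many available partial injections, the number of states reachable by them from any one state is bounded.
\item[(2)] If an available relation $\rho$ has arbitrarily long paths, then some nonempty definable set $Y$ satisfies $Y\subset\Pre_\rho(Y)$.
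\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a state $y$.
Take a finite bisimulation that respects $\{y\}$ and the sets used to build the injections.
Every state from which they reach $y$ is then a class by itself, so there are finitely many such states.
By compactness, paths without repeated states have bounded length, whatever their last state.
Each state has boundedly many successors, and the claim follows.

(2) The sets $\Pre_\rho^j(Q)$ are nonempty and decreasing.
One finite bisimulation respects them all, so they stabilize.
\end{proof}

\subsection{Passages}

A nontrivial flow $x\to y$ is \emph{microscopic} if $x\equiv_{Ab(x)}y$.
In that case $x$ and $y$ have rank $\rk(b(x))+1$.
For any other nontrivial flow, o-minimality gives an $A$-definable function $\sigma$ with
\begin{equation}
\label{eq:sep}
u(x)\le\sigma(b(x))\le u(y).
\end{equation}

Fix $d\ge1$.
A path $x_0\to\cdots\to x_m$ with $m\ge1$ and no trivial flows is \emph{$d$-wide} if $x_0$ and $x_m$ have rank $d$ and its carriers $v_0,\dots,v_{m-1}$ have rank at least $d$.
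Write $f_k,g_k$ for the maps of the label of step $k$.
By (G) we can choose charts $V_k\ni v_k$ and $Z_k\ni x_k$ such that:
\begin{itemize}
\item $f_k:Z_k\to V_k$ is a $C^1$ submersion;
\item $Z_{k+1}$ is an open subset of $V_k\times\M^{r_k}$, and $g_k$ is the projection to $V_k$;
\item if step $k$ is a microscopic flow, then $r_k=1$, the extra coordinate on $Z_{k+1}$ is $u$, and $u$ is $C^1$ on $Z_k$;
\item if step $k$ is another flow, then $u\le\sigma\circ b$ on $Z_k$ and $u\ge\sigma\circ b$ on $Z_{k+1}$, with $\sigma$ as in \eqref{eq:sep}.
\end{itemize}
The set $W$ of all paths with the same labels whose $k$th state lies in $Z_k$ for each $k$ is a \emph{$d$-passage}.
It is $A$-definable, and the relation between the two ends of its members is available.

A member of $W$ is determined by its start $z$ and the list $w$ of its extra coordinates.
At the positions of microscopic flows we record the \emph{duration} $u(x_{k+1})-u(x_k)$ in place of $u(x_{k+1})$.
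Allowing negative durations, the pairs $(z,w)$ for which all states fall in their charts form an open set $O\subset\M^d\times\M^r$.
The passage $W$ is the part of $O$ where all durations are nonnegative.
Each state and each carrier, as a function on $O$, is a $C^1$ submersion into its chart.
Write $p(z,w)$ for the last state.

At a point of $O$, let $N_k$ be the image of $\partial x_k/\partial w$ in the tangent space of $Z_k$.
Then $N_0=0$, and $N_{k+1}$ is the preimage of $Df_k(N_k)$ under $Dg_k$.
Hence
\begin{equation}
\label{eq:codim}
\codim N_0=d,\qquad \codim N_{k+1}=\codim(N_k+\ker Df_k)\le\codim N_k .
\end{equation}
A passage is \emph{rigid} if the relation between its ends is a partial injection.
It is \emph{flexible} if $\partial p/\partial w\ne0$ everywhere on $O$, that is, if $\codim N_m<d$ everywhere.

\begin{lemma}
\label{lem:dich}
Every $d$-wide path lies in a $d$-passage that is rigid or flexible.
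\end{lemma}

\begin{proof}
Suppose first that $x_0=h_k(v_k)$ for every $k$, with $h_k$ definable over $A$.
Shrink the charts so that $h_0f_0$ is the identity on $Z_0$ and $h_{k-1}g_{k-1}=h_kf_k$ on $Z_k$ for $0<k<m$.
Since $x_0$ and $x_m$ have the same rank, we can also make $h_{m-1}g_{m-1}$ injective on $Z_m$.
This injection sends $p(z,w)$ to $z$, so the passage is rigid.

Otherwise let $k$ be least with $x_0\notin Av_k$.
Then $k\ge1$, because $v_0\in Ax_0$ has rank at least $d$.
Shrink the earlier charts as above, so that $h=h_{k-1}g_{k-1}$ sends $x_k(z,w)$ to $z$.
As $\rk(x_0,v_k)>\rk(v_k)$, fact (G) lets us shrink $Z_k$ so that $h$ is $C^1$ and $\ker Df_k\not\subset\ker Dh$ everywhere on it.
But $N_k\subset\ker Dh$.
So the inequality in \eqref{eq:codim} is strict at $k$, and the passage is flexible.
\end{proof}

From now on we take passages from Lemma~\ref{lem:dich}.
Given finitely many $d$-passages, remove an $A$-definable set of dimension less than $d$ from their first and last charts, so that all of these become open subsets of one chart $Z$, up to $C^1$ changes of coordinates.
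No member whose ends have rank $d$ is lost.
Passages can now be concatenated, and a concatenation has a parameter set $O$ with the properties above.
By \eqref{eq:codim} it is flexible if one of its factors is.

\begin{lemma}
\label{lem:force}
Let $s$ be a definable $C^1$ map on an open set $U\subset Z$, with $(z,s(z))\in W$ for all $z\in U$.
If each map $z\mapsto v_k(z,s(z))$ is an immersion, then $\Phi(z)=p(z,s(z))$ is a local diffeomorphism, and its graph is a finite union of available partial injections.
\end{lemma}

\begin{proof}
The last carrier is a function of $\Phi(z)$, which gives the first claim.
A definable immersion has finite fibers of bounded size.
So $U$ is a finite union of definable sets $U'$ on which all the maps $z\mapsto v_k(z,s(z))$ are injective.
Let $P_k=\{x_k(z,s(z)):z\in U'\}$.
A step with the $k$th label from $x_k(z,s(z))$ to $x_{k+1}(z',s(z'))$ makes the $k$th carriers of $z$ and $z'$ equal, so $z=z'$.
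Hence the paths through $P_0,\dots,P_m$ with the labels of $W$ define exactly the injection $\Phi|_{U'}$.
\end{proof}

The kernel of each $Dv_k$ has codimension at least $d$, so a generic $d$-plane meets it only in $0$.
Therefore the immersion hypothesis holds at $z$ whenever the matrix $Ds(z)$ is generic over $A$, $z$ and $s(z)$.

\begin{lemma}
\label{lem:core}
Given finitely many $d$-passages as above, there is a bound on the number of flexible pieces in any path obtained by concatenating their members.
\end{lemma}

\begin{proof}
\textbf{No flexible cycles}.
We first show that no flexible concatenation has a member $(z_0,w_0)$ with all durations positive and $p(z_0,w_0)=z_0$.
If it had, put $s(z)=w_0+\Lambda(z-z_0)$, with the matrix $\Lambda$ generic over $Az_0w_0$.
Lemma~\ref{lem:force} applies near $z_0$, and $\Phi$ fixes $z_0$.
The trace of
\[
D\Phi(z_0)=\frac{\partial p}{\partial z}+\frac{\partial p}{\partial w}\,\Lambda
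\]
is a nonconstant affine function of $\Lambda$, so it is not a sum of roots of unity.
Hence no iterate of $\Phi$ is the identity near $z_0$.
For any $n$, a point sufficiently near $z_0$ that is moved by $\Phi^{n!}$ has $n$ distinct iterates.
This contradicts Lemma~\ref{lem:avail}(1).

\textbf{A definable strategy}.
Now suppose there is no bound.
By Lemma~\ref{lem:avail}(1), each run of rigid pieces can be replaced by one of bounded length with the same ends.
So finitely many flexible concatenations suffice to build arbitrarily long paths.
Lemma~\ref{lem:avail}(2) gives a nonempty definable $Y\subset Z$ such that from every point of $Y$ one of them leads back into $Y$.

By definable choice, $Y$ is partitioned into cells $Y_j$, each with a flexible concatenation $W_j$ and a continuous definable map $s_j$, such that $(z,s_j(z))$ is a member of $W_j$ ending in $Y$ for all $z\in Y_j$.
A cell is a definable retract of an open set.
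Using the retraction, extend $s_j$ continuously to a neighborhood of $Y_j$.
Its duration coordinates stay nonnegative.
Following the maps $s_j$ from some point gives an infinite sequence $z_0,z_1,\dots$ in $Y$, with $z_n\in Y_{j_n}$.

\textbf{Perturbing the strategy}.
Let $B$ contain this sequence and all parameters used so far.
Choose a point $z'_0$, vectors $c_j$ with positive entries, and matrices $\Lambda_j$, such that the whole tuple $(z'_0,c,\Lambda)$ is generic over $B$.
Choose them with $z'_0-z_0$ and $c$ infinitesimal over $B$, and $\Lambda$ infinitesimal over $Bc$.
Put
\[
s'_j(z)=s_j(z)+c_j+\Lambda_jz .
\]
Let $U_j$ be the definable open set on which $s'_j$ is $C^1$, gives members of $W_j$ with positive durations, and satisfies the immersion hypothesis.
Let $\Phi_j$ be the map on $U_j$ given by Lemma~\ref{lem:force}.

We claim that $z'_{n+1}=\Phi_{j_n}(z'_n)$ is defined for all $n$, that $z'_n-z_n$ is infinitesimal over $B$, and that $(z'_n,c,\Lambda)$ is generic over $B$.
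Assume the last two statements for $n$, and write $j=j_n$.
By continuity, $(z'_n,s'_j(z'_n))$ lies in the open parameter set of $W_j$.
Its durations are positive because $c_j$ dominates $\Lambda_jz'_n$.
The map $s_j$ is $C^1$ near the generic point $z'_n$.
The tuples $(z'_n,c_j,\Lambda_j)$ and $(z'_n,s'_j(z'_n),Ds'_j(z'_n))$ are interdefinable over $B$, so the second is generic too.
Hence $z'_n\in U_j$.
By continuity $z'_{n+1}-z_{n+1}$ is infinitesimal over $B$.
Since $\Phi_j$ is a local diffeomorphism defined over $Bc\Lambda$, the point $z'_{n+1}$ is generic over $Bc\Lambda$.
This proves the claim.

By Lemmas~\ref{lem:force} and~\ref{lem:avail}(1), the sequence $z'_n$ repeats a point.
That is a flexible cycle with positive durations, which we have excluded.
\end{proof}

We use the lemma in the following form.
For $z\in Z$, let $\nu_1(z)$ be the largest number of flexible pieces in a concatenation starting at $z$.
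Let $\nu_2(z)$ be the number of states reachable from $z$ by zero or more rigid pieces.
Write $z\approx z'$ if each is reachable from the other in this way.
By Lemmas~\ref{lem:avail}(1) and~\ref{lem:core}, $\nu=(\nu_1,\nu_2)$ is $A$-definable with finite range, and $\approx$ is an $A$-definable equivalence relation with finite classes.
For a member of one of the passages, from $z$ to $z'$,
\begin{equation}
\label{eq:nu}
\nu(z')\le_{\mathrm{lex}}\nu(z),\quad\text{and equality implies } z\approx z'.
\end{equation}

\subsection{Excluding infinite reduced paths}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Rightarrow$(b)]
Suppose reduced paths are unbounded.
Deleting trivial flows keeps a path reduced, and no two of them are consecutive.
So by compactness there are infinite reduced paths without trivial flows.
Let $d\ge0$ be the largest integer such that one of them has all carriers of rank at least $d$, and let $\Omega$ be the set of those that do.
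The set $\Omega$ is type-definable and closed under taking tails.
Call a step \emph{narrow} if its carrier has rank exactly $d$.
Every path in $\Omega$ has a narrow step.

A \emph{gate} is a pair $(f',g')$ of $A$-definable restrictions of some $(f_a,g_a)$, with values in a set of dimension at most $d$, such that $f'(x)=g'(y)$ implies $x\trans{a}y$.
An $a$-step with $f'(x)=g'(y)$ \emph{passes} the gate.
By \eqref{eq:sep}, every narrow step other than a microscopic flow passes a gate.

\textbf{Case 1: every path in $\Omega$ passes a gate}.
By (C) there are finitely many gates and a number $L$ such that any $L$ consecutive steps of a path in $\Omega$ include one that passes one of these gates.
Two steps through one gate with the same carrier form a shortcut.
So a path in $\Omega$ meets infinitely many different carriers at these gates, and $d\ge1$.

For each of these gates, add to $T$ a copy of its set of values as new states, with two new labels for the steps $x\to f'(x)$ and $g'(y)\to y$.
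The enlarged carrier system still satisfies the condition of Lemma~\ref{lem:transfer}.
Indeed, given definable sets in it, take a finite bisimulation of $T$ that respects their traces on $Q$, their preimages under each $f'$, and the domains of each $f'$ and $g'$.
Partition each copy by the given sets and by the images $g'(C)$ of the classes $C$.
For $x$ in the domain of $f'$ and $C$ in that of $g'$, we have $f'(x)\in g'(C)$ exactly when $x$ has an $a$-step into $C$.
So the result is a bisimulation.

Take a path in $\Omega$ and route each step that passes one of the gates through a corresponding new state.
The pieces between consecutive new states are $d$-wide and have at most $L+1$ steps.
The $d$-wide paths of such length between new states form a type-definable set.
By Lemma~\ref{lem:dich} and (C), finitely many passages cover it.
By \eqref{eq:nu}, the new states on our path eventually stay in one finite $\approx$-class.
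This is a contradiction.

\textbf{Case 2: some path in $\Omega$ passes no gate}.
The set $\Omega'$ of such paths is type-definable and closed under taking tails.
All their narrow steps are microscopic flows.
By (C) there are an $A$-definable set $V$ of dimension $d$ and a number $L$ such that any $L$ consecutive steps of a path in $\Omega'$ include one with carrier in $V$.

Consider the subpaths of members of $\Omega'$ that have at most $L+1$ steps and whose first and last carriers lie in $V$.
They form a type-definable set.
Each consists of narrow steps separated by $(d+1)$-wide paths.
So each satisfies an $A$-definable condition of this kind: the carriers at certain positions, including the first and last, lie in certain sets of dimension $d$, and the pieces in between lie in certain $(d+1)$-passages.
By (C), finitely many such conditions suffice.
Hence a tail of a path in $\Omega'$ has the form
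\[
x_0\trans{\tau}y_0\leadsto x_1\trans{\tau}y_1\leadsto x_2\trans{\tau}\cdots,
\]
where each $x_i\to y_i$ is a narrow microscopic flow and each $y_i\leadsto x_{i+1}$ belongs to one of finitely many $(d+1)$-passages.
All $x_i$ and $y_i$ have rank $d+1$ and are generic in the common chart $Z$.
Since $x_i\equiv_Ay_i$, we have $\nu(x_i)=\nu(y_i)$.
By \eqref{eq:nu}, after dropping a prefix, $y_i\approx x_{i+1}$ for all $i$.

\textbf{The flows have the same direction up to sign}.
We claim that $Ab(y_i)=Ab(x_{i+1})$.
Both carriers have rank $d$, so it is enough to show $b(x_{i+1})\in Ab(y_i)$.
Put $y=y_i$.
There are $A$-definable available partial injections $\iota,\iota'$ with $\iota(y)=x_{i+1}$ and $\iota'(x_{i+1})=y$.
By (G), near $y$ the map $\iota'\iota$ is the identity, and both $(b,u)$ and $(b\iota,u\iota)$ are $C^1$ coordinate systems.
Let $\xi_1,\xi_2$ be the vector fields $\partial/\partial u$ of these two systems.
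The relation $\trans{\tau}$ moves forward along $\xi_1$.
The relation ``$\iota$, then $\tau$, then $\iota'$'' moves forward along $\xi_2$.

If the claim fails, $(b,b\iota)$ has rank $d+1$ at $y$, so $\xi_1(y)$ and $\xi_2(y)$ are linearly independent.
Choose linear forms $\lambda,\mu$ and a ball around $y$, all over $Ay$, such that on the ball
\[
\lambda(\xi_1)>0>\lambda(\xi_2),\qquad \mu(\xi_1)>0,\qquad\mu(\xi_2)>0,
\]
and the maps $(b,\lambda)$ and $(b\iota,\lambda)$ are injective.
Let $\varepsilon>0$ be infinitesimal over $Ay$.
Let $S_0,S_1$ be the slices $\lambda=\lambda(y)$ and $\lambda=\lambda(y)+\varepsilon$ of the ball.
Moving from $S_0$ to $S_1$ along $\xi_1$, and back to $S_0$ along $\xi_2$, is an available partial injection.
It is defined at all points of $S_0$ infinitesimally near $y$, moves them infinitesimally, and strictly increases $\mu$.
So the orbit of $y$ is infinite, contrary to Lemma~\ref{lem:avail}(1).
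This proves the claim.

\textbf{Motion in one dimension has a shortcut}.
The set $B=Ab(x_i)$ does not depend on $i$, and $x_i\equiv_By_i\approx x_{i+1}$.
Hence the $\approx$-classes of all the $x_i$ realize the same finite set of types over $B$.
In particular, the $B$-definable function
\[
h(x)=\min\{u(x'):x'\approx x,\ b(x')=b(x_0)\}
\]
is defined at all $x_i$ and $y_i$.
Put $h_i=h(x_i)$, so that $h_{i+1}=h(y_i)$.
All members of the class of $x_i$ have rank $d+1$, so $h_i\notin B$.
By the monotonicity theorem, $h$ is a strictly monotone function of $u$ on the states with the type of $x_i$ over $B$.
Thus each index $i$ either \emph{rises} ($h_{i+1}>h_i$) or \emph{falls} ($h_{i+1}<h_i$), and the type of $x_i$ decides which.

Let $i<j$ and $x_i\equiv_Bx_j$.
The two flows lie on one line and do not form a shortcut, so $u(y_j)<u(x_i)$.
Therefore
\[
h_{j+1}<h_i\ \text{ if $i$ rises},\qquad h_{j+1}>h_i\ \text{ if $i$ falls}.
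\]
There are finitely many types, so the sequence $h_i$ is not eventually monotone.
Hence there are infinitely many $i$ such that $i$ rises and $i+1$ falls.
Two of them, $i<j$, satisfy $x_i\equiv_Bx_j$ and $x_{i+1}\equiv_Bx_{j+1}$.
Then
\[
h_{j+1}<h_i<h_{i+1}<h_{j+2}<h_{j+1},
\]
a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Composing uniformly finite systems}
\label{sec:comp}

In this section all automata are admissible and have reset functions.
A \emph{global clock} is a variable $t$ with $\dot t=1$ in every mode that no reset changes.

\begin{lemma}
\label{lem:clock}
Such an automaton with a global clock is uniformly finite if and only if there is $k$ such that every path
\begin{enumerate}
\item[(i)] has its nontrivial flows on at most $k$ lines, and
\item[(ii)] visits at most $k$ different states with any one value of $t$.
\end{enumerate}
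\end{lemma}

\begin{proof}
Suppose the automaton is uniformly finite, so that (b) holds.
A path of jumps without repeated states is reduced, and each state has at most one successor per edge.
This gives (ii).
Cut any finite path by repeatedly removing its shortest prefix that is not straight.
By Lemma~\ref{lem:turns}, this splits it into boundedly many straight paths and single steps.
Nontrivial flows increase $t$, so they are transient.
By Lemma~\ref{lem:arcs}, those in a straight path lie on boundedly many lines.
This gives (i).

Conversely, $t$ never decreases, so any two flows on one line form a shortcut.
By (i), a reduced path has at most $k$ nontrivial flows.
It uses each pair of a label and a target at most once, so by (ii) it has boundedly many other steps.
\end{proof}

The heart model of \cite{AJJM} keeps a global clock and stops all executions after a fixed time.
The lemma shows that, for admissible models with reset functions and such a clock, uniform finiteness needs some bound of this kind.
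What must be bounded is the number of trajectories that an execution follows.
Its duration and its number of jumps may be unbounded.

In the \emph{parallel composition} $\Hy_1\|\Hy_2$, the modes, state spaces, invariants and flows are products.
A jump consists of a jump of one component or of both.
Let $\Clk$ be the automaton with one mode, no edges, and one variable $t\in\R$ with $\dot t=1$.
Let $\mathcal C$ be the class of automata $\Hy$ for which $\Hy\|\Clk$ satisfies (i) and (ii) for some $k$.

\begin{thm}
\label{thm:comp}
Among admissible automata with reset functions, $\mathcal C$ is the largest class of uniformly finite automata that contains $\Clk$ and is closed under parallel composition.
It contains all the STORMED ones, and it is closed under strengthening guards by definable conditions.
\end{thm}

\begin{proof}
If $\Hy\in\mathcal C$, then $\Hy\|\Clk$ is uniformly finite by Lemma~\ref{lem:clock}.
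For predicates that ignore $t$, a state $(q,t)$ is bisimilar to the state $q$ of $\Hy$.
So $\Hy$ is uniformly finite.

A path of $\Hy_1\|\Hy_2\|\Clk$ projects to paths of $\Hy_1\|\Clk$ and $\Hy_2\|\Clk$.
A state is determined by its two projections.
So is a line, since two states whose projections lie on the same two lines are joined by a flow.
Thus bounds $k_1,k_2$ for the factors give the bound $k_1k_2$ for the composition.

Conditions (i) and (ii) hold whenever the number of state-changing jumps is bounded, which covers $\Clk$ and the STORMED automata.
They persist when guards are strengthened, since this only removes paths.
Finally, any class as in the statement contains $\Hy\|\Clk$ whenever it contains $\Hy$, so it lies in $\mathcal C$ by Lemma~\ref{lem:clock}.
\end{proof}

In particular, members of $\mathcal C$ can be composed and made to read each other's variables in their guards, without the Collection Separability hypothesis of \cite{AJJM}.
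The result is uniformly finite, although it need not be STORMED.

\section{Model checking semialgebraic systems}
\label{sec:algo}

Call an automaton \emph{semialgebraic} if all its data, including its flows, are given by formulas of $(\R,<,+,\cdot)$ with rational coefficients.

\begin{thm}
\label{thm:algo}
\begin{enumerate}
\item[(1)] For admissible semialgebraic automata, uniform finiteness is semi-decidable but not decidable.
When it holds, a lexicographic form can be computed.
\item[(2)] Fix a uniformly finite admissible semialgebraic automaton.
Given integer polynomials, a finite bisimulation that respects their signs can be computed, with its quotient, in time polynomial in their number, degree and bit size.
Hence CTL formulas over these sign conditions can be checked on the time-abstract system $T_\Hy$ in polynomial time.
The exponent depends on the automaton.
\end{enumerate}
\end{thm}

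\begin{proof}
(1) For each $K$, the statement that every path of $K$ steps has a shortcut is a sentence of the real field, and so is decidable.
Testing $K=1,2,\dots$ is a semi-decision procedure by Theorem~\ref{thm:main}.
If a lexicographic form exists, then one exists with real algebraic parameters, and it is found by enumerating formulas.

It is undecidable whether a rational piecewise affine map $F$ with $F(0)=0$ is nilpotent, that is, has an iterate that is identically $0$ \cite{BBKT}.
Take one mode with the constant flow, and one edge with guard $x\ne0$ and reset $(x,y)\mapsto(F(x),y+1)$.
Every path of jumps is reduced, so (b) holds exactly when $F$ is nilpotent.

(2) Transport the sign conditions by $\phi$ and run the construction in Proposition~\ref{prop:cells}.
The number of cell decompositions it computes depends only on the form.
Between them, it eliminates quantifiers a bounded number of times for each cell.
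One more elimination for each label and pair of cells gives the quotient.
The number of variables is bounded throughout.
With a bounded number of variables, quantifier elimination and cylindrical decomposition, with formulas for the cells, take polynomial time \cite{BPR}.
\end{proof}

\section{Conclusion}

For admissible o-minimal hybrid automata, uniformly finite bisimulations exist exactly when reduced executions have bounded length, and they can then be built by cell decomposition in fixed coordinates.
The criterion covers strong resets and STORMED systems together, and for reset functions it determines how far composition with a clock can go.
We have not characterized finiteness without uniformity, or for overlapping reset sets.
The examples of Section~\ref{sec:examples} show that both need a different criterion.

\begin{thebibliography}{99}

\bibitem{AJJM}
H.~Abbas, K.~J. Jang, Z.~Jiang, and R.~Mangharam.
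Model checking implantable cardioverter defibrillators.
arXiv:1512.08083, 2015.

\bibitem{AHLP}
R.~Alur, T.~A. Henzinger, G.~Lafferriere, and G.~J. Pappas.
Discrete abstractions of hybrid systems.
\emph{Proc. IEEE}, 88, 2000.

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem{BBKT}
V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis.
The stability of saturated linear dynamical systems is undecidable.
\emph{J. Comput. System Sci.}, 62, 2001.

\bibitem{BM}
T.~Brihaye and C.~Michaux.
On the expressiveness and decidability of o-minimal hybrid systems.
\emph{J. Complexity}, 21, 2005.

\bibitem{CCPM}
A.~Casagrande, P.~Corvaja, C.~Piazza, and B.~Mishra.
Decidable compositions of o-minimal automata.
In \emph{ATVA}, 2008.

\bibitem{vdD}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

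\bibitem{Egg}
L.~C. Eggan.
Transition graphs and the star-height of regular events.
\emph{Michigan Math. J.}, 10, 1963.

\bibitem{Gent}
R.~Gentilini.
Reachability problems on extended o-minimal hybrid automata.
In \emph{FORMATS}, 2005.

\bibitem{LPS}
G.~Lafferriere, G.~J. Pappas, and S.~Sastry.
O-minimal hybrid systems.
\emph{Math. Control Signals Systems}, 13, 2000.

\bibitem{Pil}
A.~Pillay.
On groups and fields definable in o-minimal structures.
\emph{J. Pure Appl. Algebra}, 53, 1988.

\bibitem{Ram}
J.~Ramakrishnan.
Definable linear orders definably embed into lexicographic orders in o-minimal structures.
\emph{Proc. Amer. Math. Soc.}, 141, 2013.

\bibitem{SS16}
I.~Shapirovsky and V.~Shehtman.
Local tabularity without transitivity.
In \emph{Advances in Modal Logic}, volume~11, 2016.

\bibitem{SS24}
I.~B. Shapirovsky and V.~V. Sliusarev.
Locally tabular products of modal logics.
arXiv:2404.01670, 2024.

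\bibitem{VPVD}
V.~Vladimerou, P.~Prabhakar, M.~Viswanathan, and G.~Dullerud.
STORMED hybrid systems.
In \emph{ICALP}, 2008.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:carrier}]
For an edge $e$, choose a point definably from each nonempty set $R_e(x)$, depending only on the set.
Let $f_e(x)$ be this point.
Let $g_e(y)$ be the point chosen from the reset set that contains $y$, which is unique by (H2).
Then $x\trans{e}y$ if and only if $f_e(x)=g_e(y)$.

Fix a mode.
The set $\{t\ge0:\theta(t;x)=x\}$ is definable and closed under sums and nonnegative differences.
By o-minimality it is $\{0\}$ or $[0,\infty)$.
With (H1), this shows that every trajectory is constant or injective.
The relation $\trans{\tau}$ is therefore a partial order on the invariant.
Two successors of a state are comparable by the semigroup law, and two predecessors are comparable by (H1).
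So comparability is a definable equivalence relation with linearly ordered classes.
Let $b(x)$ be a definably chosen member of the class of $x$.
Let $u(x)$ be the signed time from $b(x)$ to $x$, with $u=0$ at equilibria.
The same argument applies if a flow of duration $t$ must avoid the guards during $[0,t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix a definable family of predicates with parameter $p$.
Let $\sim_0$ be agreement on the predicates.
Let $\sim_{j+1}$ refine $\sim_j$ by the predecessor sets of its classes under each label.
The relation $\sim_j$ is definable uniformly in $p$, and its number of classes has a bound independent of $p$.
If $\sim_j$ equals $\sim_{j+1}$, it is a bisimulation.
Conversely, a bisimulation with $N$ classes that respects the predicates refines every $\sim_j$, so it forces $\sim_N$ to equal $\sim_{N+1}$.

Uniform finiteness for this family thus says that, for some $j$, the relations $\sim_j$ and $\sim_{j+1}$ agree for all real $p$.
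For each $j$ this is a first-order statement, so it may be read in $\M$.
By saturation, one $j$ works for all $p$ in $\M$ if and only if each $p$ in $\M$ has its own $j$.
Every finite family of sets definable in $\M$ is an instance of such a family.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
(1) Take the given map as the first coordinate and put its index in $I$.
After it, place one block of coordinates for each fiber, holding the form of that fiber and equal to $0$ outside it.
Each block keeps its own indices in $I$.
Let the color of a state record its fiber and its color there.
Pairs within a fiber are handled by its form.
A pair in different fibers either descends or is joined by no step.

(2) That given formulas with given parameters define a form on a given fiber is a first-order condition.
By compactness, finitely many choices of formulas and index sets serve for all fibers.
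By definable choice, the parameters can be taken to be definable functions of the fiber.
Take the coordinates of the given map first, outside $I$, and continue as in (1) with one block for each choice of formulas.
Pairs in different fibers are joined by no step.

(3) It suffices to restore one carrier, and we keep $\phi$ and $I$.
The steps with a jump carrier $v$ form the product $f_a^{-1}(v)\times g_a^{-1}(v)$, so we let the colors record membership in the two factors.
For a line, split it into finitely many points and intervals on which every $\phi_i$ is constant or strictly monotone in $u$, and let the colors record the piece.
The order of two states in different pieces is given by their colors.
Within a piece it is given by the sign of their difference in the first nonconstant coordinate.
\end{proof}

\end{document}
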